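\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pz}{\pi_z}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\flow}{\mathrm{fl}}

\title{Sharp Moment Conditions for Transformed Samplers\\ with Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformed samplers run a Markov chain in the latent space of a learned
bijection and correct its averages with Hermite control variates. For the
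unmodified chains, Liu, Titsias and Dellaportas proved a central limit
theorem when the importance weight $w$ of the map is bounded above and away
from zero. We replace both bounds by moments and find the exact threshold.
Let $w$, the test function and $1/w$ have moments of orders $p$, $q$ and
$r\ge0$. For the latent random walk with step size $\gamma$, these moments
guarantee a central limit theorem if and only if
$(1-1/p)(1-1/q)\{1-(1-\gamma)^2/(1+r)\}\ge1/2$. Below the threshold, the same
product is the optimal exponent of the estimation error. For elliptical slice
sampling the last factor disappears, at the cost of a logarithm whose power we
determine. No condition on the shape of $w$ is needed, and the constants do not
involve the dimension. The proofs rest on reverse hypercontractivity and
apply to chains without a spectral gap.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

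The error bars of a Markov chain Monte Carlo (MCMC) estimate of $\pi(F)$ are
justified by a central limit theorem (CLT). \citet{liu2026} construct
estimators for which the chain lives in the latent space of a bijection $T$,
where the target takes the form
\[
\pz=w\rho,\qquad \rho=\gauss(0,I_d).
\]
They take control variates from the Poisson equation at $w\equiv1$ and apply
them to two gradient-free chains: the transformed Gaussian-invariant random
walk (TGI-RWM) and transport elliptical slice sampling (TESS). Their validity
theorem \citep[Theorem~4.3]{liu2026} gives a CLT when $0<m\le w\le M<\infty$,
with a further condition on the radial behaviour of $w$ for TESS. Otherwise it
requires the chain to be mixed with heavy-tailed independence steps. The
two-sided bound is fragile. It fails even for a Gaussian $\pz$, unless the
mean and the covariance are matched exactly.

For samplers with independent proposals much less is needed, since moments of
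the weight decide whether the asymptotic variance is finite
\citep{deligiannidis2018}. Those arguments use that the proposal forgets the
current state. TGI-RWM and TESS do not forget it, and their existing theory
relies on bounds, regularity or shape conditions on $w$, which are hard to
verify for a trained map.

This paper determines what moments alone imply for the two chains. Suppose
that $w\in L^p(\rho)$, $F\in L^q(\pi)$ and $1/w\in L^r(\rho)$, where $r=0$
means that no moment of $1/w$ is assumed. For TGI-RWM with step size $\gamma$,
the CLT holds for all such $w$ and $F$ if and only if
\begin{equation}
\Big(1-\frac1p\Big)\Big(1-\frac1q\Big)\Big(1-\frac{(1-\gamma)^2}{1+r}\Big)\ \ge\ \frac12 .
\label{eq:threshold}
\end{equation}
For TESS the last factor is replaced by one, and equality is allowed only when
$r=\infty$. When the condition fails, its left side is the best exponent of
$1/n$ in the error of the estimator (Theorems~\ref{thm:main}
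and~\ref{thm:sharp}). The bounded weights of \citet{liu2026} correspond to
$p=r=\infty$.

In particular, TESS has a CLT under the moment condition of the independence
sampler, strengthened by the square root of a logarithm, and this power is
optimal (Theorem~\ref{thm:tess}). We also bound the variance by the error of
the dictionary and the error of the map, which shows that the variance
reduction persists when the map is inexact.

Section~\ref{sec:background} defines the samplers and the estimator, and
Section~\ref{sec:related} compares our results with earlier ones.
Section~\ref{sec:results} states a functional inequality and the limit
theorems that follow from it. Section~\ref{sec:practical} treats variance
reduction, independence steps and the step size. All proofs are in
Appendix~\ref{app:proofs}.

\section{BACKGROUND}
\label{sec:background}

\subsection{Latent samplers}

Let $T$ be a bijection from $\reals^d$ to the state space, measurable in both
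directions, and let $\pz=w\rho$ be the law of $T^{-1}(X)$ for $X\sim\pi$.
Throughout, $0<w<\infty$ everywhere. For TESS we also take $w$ lower
semicontinuous, which ensures that the algorithm terminates and is
$\pz$-reversible \citep{hasenpflug2023}. For $|\beta|<1$, let $Q_\beta(z,\cdot)$
be the law of $\beta z+\sqrt{1-\beta^2}\,\xi$ with $\xi\sim\rho$.

TGI-RWM is the preconditioned Crank--Nicolson (pCN) sampler \citep{cotter2013}
for $\pz$. It has a step size $\gamma\in(0,2)$, and we put $\beta=1-\gamma$. It
draws $Z_t'\sim Q_\beta(Z_t,\cdot)$ and accepts with probability
$\alpha_t=\min\{1,w(Z_t')/w(Z_t)\}$.

TESS \citep{murray2010,cabezas2023} draws $\xi\sim\rho$, a level uniform on
$(0,w(Z_t))$ and an angle $\vartheta_1\sim\mathrm U(0,2\pi)$, and forms the
bracket $(\vartheta_1-2\pi,\vartheta_1)$. Each later angle $\vartheta_i$ is
uniform on the current bracket and replaces its endpoint of the same sign. The
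new state is the first of the points $Z_t\cos\vartheta_i+\xi\sin\vartheta_i$ at
which $w$ exceeds the level, and $Z_t'$ denotes the point with $i=1$.

We write $Q$ for the kernel that generates $Z_t'$. Thus $Q=Q_\beta$ for TGI-RWM,
and $Q=\E\,Q_{\cos\vartheta_1}$ for TESS. Both kernels are $\rho$-reversible and
have the normalized Hermite polynomials $\phi_j$ as eigenfunctions. Their
spectral gaps are at least $1-|\beta|$ and $1/2$, respectively.

\subsection{Control variates}

Put $f=F\circ T$, $\mu=\pi(F)$ and $\bar f=f-\mu$. Fix $\theta\in\reals^2$ and a
polynomial $G=\sum_j\eta_j\phi_j$ of degree at most $K$. The estimator of
\citet{liu2026} is
\begin{equation}
\hat\mu_n=\frac1n\sum_{t=0}^{n-1}S_t,\qquad
S_t=f(Z_t)+\theta_1H_{1,t}+\theta_2H_{2,t},
\label{eq:estimator}
\end{equation}
where $H_{2,t}=G(Z_t')-QG(Z_t)$. The term $H_{1,t}$ equals
$\alpha_t\{G(Z_t')-G(Z_t)\}$ for TGI-RWM and $G(Z_{t+1})-G(Z_t)$ for TESS. The
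choice $\eta=0$ gives the plain average. We say that \emph{the CLT holds} if,
from every starting point, $\hat\mu_n\to\mu$ almost surely and
$\sqrt n(\hat\mu_n-\mu)\to\gauss(0,\sigma_\infty^2)$ in distribution with
$\sigma_\infty^2<\infty$.

\section{RELATED WORK}
\label{sec:related}

Spectral gaps for pCN are known under Lipschitz and acceptance conditions
\citep{hairer2014}, for weights bounded on both sides \citep{vollmer2015}, and
for smooth convex $-\log w$ \citep{andrieu2024}. Most recently, \citet{kim2026}
removed the lower bound on $w$ while keeping the upper bound, and covered
locally bounded quasiconvex potentials. \citet{durmus2016} obtain subgeometric
rates when $\log w$ is H\"older continuous. For elliptical slice sampling,
\citet{natarovskii2021} prove geometric ergodicity under the radial condition
that \citet{liu2026} adopt. These results control convergence to stationarity
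under structural assumptions on $w$. Ours concern the estimator, over classes
that are defined by integrability and contain chains with no spectral gap.

The closest results under moment conditions are for independent proposals,
the case $\gamma=1$. \citet{deligiannidis2018} show that the asymptotic variance
of the plain average is then finite exactly when $w(1+w)\bar f^2\in L^1(\rho)$,
which yields the sufficiency of \eqref{eq:threshold} in that case. Polynomial
convergence rates are given by \citet{andrieu2022} and
\citet{deligiannidis2024}. Long holding times are a known obstruction to the CLT
\citep{roberts1999}, and \citet{bresar2025} give general necessary conditions
through drift functions. We are not aware of an earlier exact moment threshold
for $\gamma\ne1$ or for elliptical slice sampling.

Our main tool is the reverse hypercontractive inequality of \citet{borell1982}.
\citet{mossel2006} and \citet{mossel2013} used it to bound from below the
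probability that a Markov chain passes between two given sets. We apply that
idea to the proposal and combine it with the weights introduced by the
acceptance step. The passage from a Dirichlet form to the CLT is due to
\citet{kipnis1986}. The interpolated inequality that we use below the threshold
is of the type introduced by \citet{liggett1991}.

\section{VALIDITY UNDER MOMENT CONDITIONS}
\label{sec:results}

We write $\|g\|_a=\rho(|g|^a)^{1/a}$ for $a>0$, with the usual meaning at
$a=\infty$, and $\|g\|_{a,\pi}$ for the same quantity under $\pz$. Fix
$w_*\in(0,1]$ with $\rho(w<w_*)\le1/16$. Such a number exists because $w>0$.

\begin{assumption}
\leavevmode
\begin{enumerate}
\item[(M1)] $w\in L^p(\rho)$, where $p\in(1,\infty]$.
\item[(M2)] $f\in L^q(\pz)$, where $q\in(1,\infty]$.
\item[(M3)] $1/w\in L^r(\rho)$, where $r\in[0,\infty]$. For $r=0$ this is no condition.
\end{enumerate}
\end{assumption}

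The results are expressed through
\[
\tau=\Big(1-\frac1p\Big)\Big(1-\frac1q\Big),\qquad
\kappa=\begin{cases}1-\beta^2/(1+r)&\text{for TGI-RWM},\\ 1&\text{for TESS}.\end{cases}
\]
We refer to TESS with $r<\infty$ as the \emph{logarithmic case}. In the upper
bounds, $C$ denotes a constant that depends only on $p,q,r,\gamma,K,\theta$ and
on upper bounds for $\|w\|_p$, $1/w_*$ and, if $r>0$, $\|1/w\|_r$. It has no
other dependence on $w$ or on $d$.

\subsection{A Substitute for the Spectral Gap}

Let $P$ be the kernel of the chain and
$\Dir(g)=\frac12\iint\{g(x)-g(y)\}^2\,\pz(dx)P(x,dy)$ its Dirichlet form. A
spectral gap means that $\Dir(g)$ controls the variance of $g$. Our first
result shows that it always controls a moment of lower order.

\begin{proposition}
\label{prop:key}
Assume \textup{(M3)} and let $u=\min\{1,w\}$. For every bounded measurable $g$
there is a number $c$ with $|c|\le\sup|g|$ such that
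\begin{enumerate}
\item[(i)] outside the logarithmic case, $\|u(g-c)^2\|_\kappa\le C\,\Dir(g)$;
\item[(ii)] in the logarithmic case,
$\|u(g-c)^2\|_s\le C(1-s)^{-1/2}\,\Dir(g)$ for all $s\in[1/2,1)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{pf:key}. Informally, TGI-RWM may find it hard to
leave a set $A$ on which $w\ge1$, but the stationary probability of leaving it
in one step is at least of order $\rho(A)^{1/\kappa}$ when $\rho(A)$ is small.
TESS does better because its angle is sometimes close to a right angle, and
its first candidate is then almost an independent draw.

\subsection{Central Limit Theorem and Error Rates}

\begin{theorem}
\label{thm:main}
Assume \textup{(M1)--(M3)}. For TGI-RWM and TESS, $\hat\mu_n\to\mu$ almost
surely from every starting point. Moreover:
\begin{enumerate}
\item[(i)] Suppose that $\tau\kappa>1/2$, or that $\tau\kappa=1/2$ outside the
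logarithmic case. Then the CLT holds, and for $Z_0\sim\pz$ and all $n\ge1$,
\[
n\,\E(\hat\mu_n-\mu)^2\le C\big(\|\bar f\|_{q,\pi}+\|\eta\|\big)^2 .
\]
\item[(ii)] In all other cases, for $Z_0\sim\pz$ and all $n\ge8$,
\[
\E|\hat\mu_n-\mu|\le C\big(\|\bar f\|_{q,\pi}+\|\eta\|\big)\times
\begin{cases}
n^{-\tau\kappa}&\text{outside the logarithmic case},\\
(\sqrt{\log n}/n)^{\tau}&\text{in the logarithmic case}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:main}. The assumptions of \citet{liu2026} for
the unmodified chains give $p=r=\infty$ and $q>2$, so they fall under (i), and
their radial condition for TESS is not needed. That corner can also be reached
by a direct comparison of spectral gaps. The comparison gives nothing once $w$
or $1/w$ is unbounded. The next result shows that neither the range in (i) nor
the exponents in (ii) can be improved.

\begin{theorem}
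\label{thm:sharp}
Fix $d\ge1$, a sampler, and parameters that fall under
Theorem~\ref{thm:main}(ii). Let $\epsilon>0$, and put
$b_n=n^{\tau\kappa+\epsilon}$ outside the logarithmic case and
$b_n=\{n/(\log n)^{1/2-\epsilon}\}^{\tau}$ in it. There are $w$ and $f$
satisfying \textup{(M1)--(M3)} for which the sequence $b_n(\hat\mu_n-\mu)$ is
not tight, whatever $G$, $\theta$ and the starting point. In particular,
\textup{(M1)--(M3)} imply the CLT if and only if the condition of
Theorem~\ref{thm:main}(i) holds.
\end{theorem}

The examples, given in Appendix~\ref{pf:sharp}, place mass on a sequence of
distant slabs. A run that has not yet visited a slab misses its contribution to
$\mu$. The theorem concerns the class of targets with given moments, and a
particular target in the class may behave better.

\subsection{Elliptical Slice Sampling and Independent Proposals}

The function $Y=w(1+w)\bar f^2$ governs estimation with independent draws from
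$\rho$. Its integral is the asymptotic variance of self-normalized importance
sampling plus $\Var_\pi(F)$. TESS needs only slightly more than integrability
of $Y$.

\begin{theorem}
\label{thm:tess}
Suppose that $f\in L^1(\pz)$ and $\pz(\|z\|^{2K})<\infty$. The CLT holds for
TESS if
\[
\rho\big(Y\log^{1/2}(e+Y)\big)<\infty .
\]
The statement is false with any smaller power of the logarithm, even for
bounded $w$.
\end{theorem}

The proof is in Appendix~\ref{pf:tess}. The moment of order $2K$ serves only to
make the control variates square-integrable, and it follows from (M1). For
example, elliptical slice sampling with a Gaussian prior and any bounded,
positive, lower semicontinuous likelihood has a CLT for every
$F\in L^{2+\epsilon}(\pi)$.

\section{PRACTICAL CONSIDERATIONS}
\label{sec:practical}

\subsection{Variance Reduction with an Inexact Map}

Let $R=f-G+QG$ be the residual of the Poisson equation of $Q$. If
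$Q\phi_j=\lambda_j\phi_j$ and $\eta_j=\rho(f\phi_j)/(1-\lambda_j)$ on the
dictionary, then $R$ is the part of $f$ that the dictionary does not represent.
\citet[Proposition~5.1]{liu2026} compute $\sigma_\infty^2$ when $w\equiv1$. The
following bound allows an inexact map.

\begin{proposition}
\label{prop:variance}
In the setting of Theorem~\ref{thm:main}(i), let $q<\infty$ and $\theta=(1,-1)$.
Put $\Delta=\|w^{1/q}-1\|_{2q}$ for TGI-RWM and $\Delta=\|w-1\|_1^{1/(2q)}$ for
TESS. Then $\sigma_\infty^2$, and $n\,\E(\hat\mu_n-\mu)^2$ for $Z_0\sim\pz$ and
all $n$, are at most
\[
C\Big\{\inf_{c\in\reals}\|R-c\|_{q,\pi}^2+\|\eta\|^2\Delta^2\Big\}.
\]
\end{proposition}

Since $|w^{1/q}-1|\le|w-1|$, the contribution of rejections to the variance of
TGI-RWM is at most of second order in the error of the map. We do not claim
that the power of $\|w-1\|_1$ for TESS is optimal.

\subsection{Heavy Tails and Independence Steps}

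Condition (M1) forces $\pz$ to have sub-Gaussian tails. For heavier tails,
\citet{liu2026} replace each step, with probability $\delta$, by an independence
Metropolis--Hastings step with a Student density $t_\nu$, and average $S_t$ over
the remaining steps.

\begin{proposition}
\label{prop:mixture}
Suppose that $\pz(\|z\|^{2K})<\infty$, and let $\tilde w$ be the density of $\pz$
with respect to $t_\nu$.
\begin{enumerate}
\item[(i)] For $\delta\in(0,1)$, the CLT holds for both samplers whenever
$f\in L^1(\pz)$ and $\pz\{(1+\tilde w)\bar f^2\}<\infty$.
\item[(ii)] If $\pz(e^{\epsilon\|z\|^2})=\infty$ for all $\epsilon>0$, then for
TGI-RWM with $\delta=0$ and any step size there is a bounded $f$ for which
$\sqrt n(\hat\mu_n-\mu)$ is not tight.
\end{enumerate}
\end{proposition}

Part (i) carries the condition of \citet{deligiannidis2018} over to the mixture
and its control variates. The tail assumption of \citet{liu2026} makes
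$\tilde w$ bounded, with $\nu>2K$, so it is a special case. Part (ii) shows that
TGI-RWM cannot do without the extra steps. It complements the failure of
geometric ergodicity of pCN on heavy-tailed targets \citep{kamatani2017}. Both
propositions of this section are proved in Appendix~\ref{pf:practical}.

\subsection{Choosing the Step Size}

For TGI-RWM, condition \eqref{eq:threshold} reads
$(1-\gamma)^2\le(1+r)\{1-1/(2\tau)\}$. If $w$ and $F$ are known only to be
bounded, the CLT is thus guaranteed exactly for
$|1-\gamma|\le1/\sqrt2$. It can fail for every step size below
$1-1/\sqrt2\approx0.293$, because small steps cannot cross regions where the
weight is very small. Moments of $1/w$ limit such regions and widen the range.
If $|\log w(z)|$ is at most a multiple of $(1+\|z\|)^a$ with $a<2$, then all
finite $p$ and $r$ are admissible. Both samplers then have a CLT for every
$F\in L^{2+\epsilon}(\pi)$, at every step size.

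\section{CONCLUSION}
\label{sec:conclusion}

Moments of the weight, of its reciprocal and of the test function are enough
to justify the transformed estimators, and one product of their exponents gives
both the range of the CLT and the worst-case rate outside it. Elliptical slice
sampling matches the threshold of independent proposals up to a logarithm,
whereas the threshold of the random walk depends on its step size.

Our finite-sample bounds assume a stationary start, and the moments of $w$ that
enter them may grow with the dimension in a given model. We have not treated
gradient-based proposals. It also remains to find the natural condition for
TESS without independence steps on targets with polynomial tails.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\Large Supplementary Materials}
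\end{center}

\section{PROOFS}
\label{app:proofs}

\subsection{Notation and Preliminary Results}

Probabilities and expectations refer to the stationary chain unless a starting
point is specified, and $\|\cdot\|_{L^a}$ is the norm of a random variable. Sums
over $t$ run from $0$ to $n-1$. We write $J(dx,dy)=\rho(dx)Q(x,dy)$, a symmetric
measure with marginals $\rho$. The standard normal distribution function is
$\Phi$, and $p',q'$ are the exponents conjugate to $p,q$.

We use three classical facts about $\rho$. The first is reverse
hypercontractivity \citep{borell1982}; see also \citet{mossel2013}. If
$\psi\ge0$, $m>0$, $b\in[-m,1)\setminus\{0\}$ and $\beta^2(1+m)\le1-b$, then
\begin{equation}
\|1/Q_\beta\psi\|_m\le\rho(\psi^b)^{-1/b}.
\label{eq:rh}
\end{equation}
Negative $\beta$ is covered because $Q_{-\beta}\psi(x)=Q_\beta\psi(-x)$. The
second is the bound $\|G\|_a\le(a-1)^{K/2}\|\eta\|$ for $2\le a<\infty$
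\citep[Chapter~5]{janson1997}. The third is the Gaussian isoperimetric
inequality: the closed $t$-neighbourhood of a set of measure at least $1/2$ has
measure at least $\Phi(t)$; see \citet{bakry1996}.

The next lemma collects the Markov chain theory that we need. It covers both
samplers, with or without independence steps. Let $\omega_t$ denote the fresh
randomness of step $t$, so that $Z_{t+1}$ is a function of $(Z_t,\omega_t)$.

\begin{lemma}
\label{lem:chain}
Let $U_t=U(Z_t,\omega_t)$ be real-valued with $\E|U_0|<\infty$.
\begin{enumerate}
\item[(a)] From every starting point, $n^{-1}\sum_tU_t\to\E U_0$ almost surely.
If $b_n/n\to0$, then $b_nn^{-1}\sum_tU_t$ is tight, or converges to a given law,
from a given starting point if and only if it does so at stationarity.
\item[(b)] Suppose that $h\in L^2(\pz)$ satisfies
\begin{equation}
|\pz(hg)|\le B\,\Dir(g)^{1/2}\quad\text{for all bounded }g.
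\label{eq:dual}
\end{equation}
Then $\|\sum_th(Z_t)\|_{L^2}\le\sqrt{2n}\,B$.
\item[(c)] If $U_0\in L^2$ and $h(z)=\E[U_0\,|\,Z_0=z]$ satisfies \eqref{eq:dual},
then $n^{-1/2}\sum_tU_t\to\gauss(0,\sigma^2)$ from every starting point. Both
$\sigma$ and $n^{-1/2}\|\sum_tU_t\|_{L^2}$ are at most $\sqrt2B+\|U_0\|_{L^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $w>0$ and $Q$ has a positive density, $P(z,A)>0$ for all $z$ whenever
$\pz(A)>0$. The chain is therefore irreducible and aperiodic, and
$\|P^k(z,\cdot)-\pz\|_{\mathrm{TV}}\to0$ for almost every $z$
\citep[Theorem~1]{tierney1994}. The next state is either $z$ or one of countably
many candidates, each of which has a density. Hence $P(z,\cdot)$ consists of an
absolutely continuous part and an atom at $z$ of mass less than one. The
singular part of $P^k(z,\cdot)$ thus tends to zero, and the convergence holds
for every $z$. It follows that the stationary sequence $(Z_t,\omega_t)$ is
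ergodic, and that the law of $(Z_t,\omega_t)_{t\ge k}$ started from $z$ approaches
the stationary law in total variation as $k\to\infty$. The first $k$ summands
affect none of the assertions, so (a) follows from the ergodic theorem.

(b) Inequality \eqref{eq:dual} extends to $g\in L^2(\pz)$ by density. For
$g=(1+\epsilon-P)^{-1}h$ we have $\Dir(g)\le\pz(hg)$, so $\pz(hg)\le B^2$. Letting
$\epsilon\downarrow0$ shows that the spectral measure $e_h$ of $h$ satisfies
$\int(1-\lambda)^{-1}e_h(d\lambda)\le B^2$. Now use
\[
\frac1n\E\Big\{\sum_th(Z_t)\Big\}^2
=\int\Big\{1+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\lambda^k\Big\}e_h(d\lambda).
\]
The integrand is at most $(1+\lambda)/(1-\lambda)$ for $\lambda\ge0$ and at most
$1$ for $\lambda<0$, so it is at most $2/(1-\lambda)$.

(c) The variables $U_t-h(Z_t)$ are martingale differences of norm at most
$\|U_0\|_{L^2}$, which with (b) gives the $L^2$ bound. Since
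$\int(1-\lambda)^{-1}e_h(d\lambda)<\infty$, \citet[Theorem~1.3]{kipnis1986} give
$\sum_th(Z_t)=\sum_tD(Z_t,Z_{t+1})+o_P(\sqrt n)$, where $D(Z_0,Z_1)$ is
square-integrable and has conditional mean zero given $Z_0$. The CLT for
stationary ergodic martingale differences applies to
$U_t-h(Z_t)+D(Z_t,Z_{t+1})$, and (a) extends it to every starting point. The
bound on $\sigma$ follows from Fatou's lemma.
\end{proof}

\begin{lemma}
\label{lem:cv}
Let $H_t=\theta_1H_{1,t}+\theta_2H_{2,t}$, without independence steps. If
$\pz(\|z\|^{2K})<\infty$, then $H_t$ satisfies the hypotheses of
Lemma~\ref{lem:chain}(c). Under \textup{(M1)} it does so with
$B+\|H_0\|_{L^2}\le C\|\eta\|$.
\end{lemma}

\begin{proof}
For both samplers $\|Z_0'\|\le\|Z_0\|+\|\xi\|$, so $G(Z_0)$ and $G(Z_0')$ are
square-integrable. By stationarity and Jensen's inequality, $\|H_0\|_{L^2}$ is at
most a multiple of the sum of their norms. Also
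$\E[H_0\,|\,Z_0]=\theta_1(P-I)G(Z_0)$, and
\[
|\pz\{g\,(I-P)G\}|\le\Dir(G)^{1/2}\Dir(g)^{1/2}\le\sqrt2\,\|G\|_{2,\pi}\Dir(g)^{1/2}.
\]
The pair $(Z_0,Z_0')$ has law $w(x)J(dx,dy)$. Under (M1), H\"older's inequality
therefore gives, for $2\le a<\infty$,
\begin{equation}
\max\big\{\|G(Z_0)\|_{L^a},\|G(Z_0')\|_{L^a}\big\}
\le\|w\|_p^{1/a}\|G\|_{ap'}\le\|w\|_p^{1/a}(ap'-1)^{K/2}\|\eta\|.
\label{eq:Gmoments}
\end{equation}
Taking $a=2$ completes the proof.
\end{proof}

The last lemma treats the endpoint $r=0$. For an indicator function,
\eqref{eq:rh} reaches every $m<(1-\beta^2)/\beta^2$. The endpoint itself is
attained when the set is large.

\begin{lemma}
\label{lem:endpoint}
Let $0<|\beta|<1$ and $m=(1-\beta^2)/\beta^2$. If $\rho(D)\ge7/8$, then
$\|1/Q_\beta\ind_D\|_m$ is bounded by a constant that depends only on $\beta$.
\end{lemma}

\begin{proof}
We may assume $\rho(D)<1$. By the Neyman--Pearson lemma,
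$\Phi^{-1}(\rho(A+y))\le\Phi^{-1}(\rho(A))+\|y\|$ for every measurable $A$ and
every $y$. Hence $\psi=\Phi^{-1}(Q_\beta\ind_D)$ is Lipschitz with constant
$L=|\beta|/\sqrt{1-\beta^2}=m^{-1/2}$, a property familiar from
\citet{bakry1996}. Markov's inequality gives
$\rho(Q_\beta\ind_{D^c}>1/4)\le1/2$, so $\rho(\psi\ge\ell)\ge1/2$ with
$\ell=\Phi^{-1}(3/4)>0$. By isoperimetry, $\rho(\psi<\ell-Lt)\le\Phi(-t)$ for
$t\ge0$. Thus $(\ell-\psi)_+/L$ is stochastically smaller than the absolute value
of a standard normal variable, and
\[
\rho\{(Q_\beta\ind_D)^{-m}\}\le2\int_0^\infty\Phi(\ell-Lt)^{-m}\,\Phi'(t)\,dt .
\]
As $t\to\infty$, $\Phi(\ell-Lt)^{-m}=O(t^me^{m(Lt-\ell)^2/2})$. Since $mL^2=1$, the
integrand is $O(t^me^{-\ell t/L})$, and the integral is finite.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}
\label{pf:key}

Both samplers move from $x$ to their first candidate $y$ with probability
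$\min\{1,w(y)/w(x)\}$. Therefore
\begin{equation}
2\Dir(g)\ge\int\min\{u(x),u(y)\}\{g(x)-g(y)\}^2\,dJ
\ge\int u(x)u(y)\{g(x)-g(y)\}^2\,dJ .
\label{eq:compare}
\end{equation}
Write $\bar g=g-c$. We derive two weighted bounds on $u\bar g^2$, and remove the
weights by H\"older's inequality in the form
\begin{equation}
\|u\bar g^2\|_{m/(1+m)}\le\rho(u\bar g^2/\Omega)\,\|\Omega\|_m,
\qquad \Omega>0,\quad m>0.
\label{eq:holder}
\end{equation}

\emph{First bound.} Let $c$ be a median of $g$ under the measure $u\rho$, and put
$\psi_-=u\ind\{g\le c\}$ and $\psi_+=u\ind\{g\ge c\}$. Then $0\le\psi_\pm\le1$ and
$\rho(\psi_\pm)\ge\rho(u)/2\ge w_*/4$. On the disjoint sets $\{g(x)>c\ge g(y)\}$ and
$\{g(x)<c\le g(y)\}$ we have $|g(x)-g(y)|\ge|\bar g(x)|$. Restricting
\eqref{eq:compare} to them gives
\begin{equation}
\rho(u\bar g^2/\Omega_g)\le2\Dir(g),\qquad
\Omega_g=\max\{1/Q\psi_-,\,1/Q\psi_+\}.
\label{eq:median}
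\end{equation}

\emph{Second bound.} Let $c$ be arbitrary and let $0\le v\le u$. Integrate
$\bar g(x)^2\le2\{g(x)-g(y)\}^2+2\bar g(y)^2$ against $u(x)v(y)\,dJ$. By
\eqref{eq:compare} and $u\le1$,
\begin{equation}
\rho(u\bar g^2\,Qv)\le4\Dir(g)+2\rho(v\bar g^2).
\label{eq:bootstrap}
\end{equation}

\paragraph{Either sampler, $r=\infty$.}
Here $u$ is essentially bounded below. The first inequality in
\eqref{eq:compare} and the spectral gap of $Q$ give $\Var_\rho(g)\le C\Dir(g)$.
This proves (i) with $\kappa=1$ and $c=\rho(g)$.

\paragraph{TESS, $r<\infty$.}
Let $m\ge1$ and $\Theta=\{\vartheta:\cos^2\vartheta\le1/(2+2m)\}$. Then
$\Prob(\vartheta_1\in\Theta)\ge1/(4\sqrt m)$. For $\vartheta\in\Theta$,
\eqref{eq:rh} with $b=1/2$ gives
$\|1/Q_{\cos\vartheta}\psi_\pm\|_m\le\rho(\psi_\pm)^{-2}\le16/w_*^2$. By Jensen's
inequality,
\[
\frac1{Q\psi_\pm}\le\frac{1}{\Prob(\vartheta_1\in\Theta)}\,
\E\Big[\frac1{Q_{\cos\vartheta_1}\psi_\pm}\,\Big|\,\vartheta_1\in\Theta\Big].
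\]
Minkowski's inequality then yields
\begin{equation}
\|\Omega_g\|_m\le128\,w_*^{-2}\sqrt m,\qquad m\ge1 .
\label{eq:subgauss}
\end{equation}
Combining \eqref{eq:holder}, \eqref{eq:median} and \eqref{eq:subgauss} with
$m=s/(1-s)$ proves (ii).

\paragraph{TGI-RWM, $\beta=0$.}
Now $\Omega_g\le4/w_*$, and \eqref{eq:median} gives (i) with $\kappa=1$.

\paragraph{TGI-RWM, $\beta\ne0$ and $r=0$.}
Take $c$ as in the first bound. Inequality \eqref{eq:rh} with $b=(1-\beta^2)/2$
and $m_0=b/\beta^2$ gives $\|\Omega_g\|_{m_0}\le C$. Hence
$\rho(\Omega_g>C_1)\le1/32$ for a constant $C_1$ that depends only on $\beta$ and
$w_*$. By \eqref{eq:median} and Markov's inequality, the set
\[
D=\{w\ge w_*\}\cap\{\Omega_g\le C_1\}\cap\{u\bar g^2/\Omega_g\le64\,\Dir(g)\}
\]
has $\rho(D)\ge1-\frac1{16}-\frac1{32}-\frac1{32}=\frac78$. The function
$v=w_*\ind_D$ satisfies $v\le u$ and $v\bar g^2\le64C_1\Dir(g)$. So
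\eqref{eq:bootstrap} gives $\rho(u\bar g^2\,Q\ind_D)\le C\Dir(g)$. Now apply
\eqref{eq:holder} with $\Omega=1/Q\ind_D$ and Lemma~\ref{lem:endpoint}. The
resulting exponent is $m/(1+m)=1-\beta^2=\kappa$.

\paragraph{TGI-RWM, $\beta\ne0$ and $0<r<\infty$.}
We first bound a moment of order $a=2r/(1+r)\in(0,2)$. Since $a/(2-a)=r$,
H\"older's inequality and \eqref{eq:compare} give
\[
\int|g(x)-g(y)|^a\,dJ\le\{2\Dir(g)\}^{a/2}\{2\rho(u^{-r})\}^{1-a/2}.
\]
The spectral gap of $Q$, applied to $\cos(tg)$ and $\sin(tg)$, gives
\[
(1-|\beta|)\int\big[1-\cos t\{g(x)-g(y)\}\big]\,d(\rho\otimes\rho)
\le\int\big[1-\cos t\{g(x)-g(y)\}\big]\,dJ .
\]
We integrate this against $t^{-1-a}dt$, using the classical fact that
$\int_0^\infty(1-\cos ty)\,t^{-1-a}dt$ is a positive multiple of $|y|^a$. It
follows that $\int|g(x)-g(y)|^a\,d(\rho\otimes\rho)\le C\Dir(g)^{a/2}$. Hence some
value $c=g(y)$ satisfies
\[
\|\bar g\|_a^2\le C\,\Dir(g).
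\]
If $\|\bar g\|_a=0$ there is nothing more to prove. Otherwise put
\[
v=\min\big\{u,\ (|\bar g|/\|\bar g\|_a)^{a-2}\big\},
\]
with $v=u$ where $\bar g=0$. Then $\rho(v\bar g^2)\le\|\bar g\|_a^2$, so
\eqref{eq:bootstrap} gives $\rho(u\bar g^2\,Qv)\le C\Dir(g)$. Because $(2-a)r=a$, we
also have $\rho(v^{-r})\le\rho(u^{-r})+1$. Inequality \eqref{eq:rh} with $b=-r$ and
$m=(1+r)/\beta^2-1>r$ therefore gives $\|1/Qv\|_m\le C$. Finally apply
\eqref{eq:holder} with $\Omega=1/Qv$, noting that
$m/(1+m)=1-\beta^2/(1+r)=\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

The control variates have mean zero, so consistency follows from
Lemmas~\ref{lem:chain}(a) and~\ref{lem:cv}.

Write Proposition~\ref{prop:key} as $\|u\bar g^2\|_s\le\Lambda\Dir(g)$ with
$\Lambda\ge1$. Outside the logarithmic case, $s=\kappa$ and $\Lambda=C$. In the
logarithmic case, $s\in[1/2,1)$ is free and $\Lambda=C(1-s)^{-1/2}$. As $u\le u^s$,
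we have $\rho(u|\bar g|^{2s})\le\{\Lambda\Dir(g)\}^s$. Since $w=(1\vee w)u$ and
$p'q'=1/\tau$, two applications of H\"older's inequality give
\[
|\pz(\bar fg)|=|\pz(\bar f\bar g)|\le\|\bar f\|_{q,\pi}\|\bar g\|_{q',\pi}
\le\|\bar f\|_{q,\pi}\|1\vee w\|_p\;\rho\big(u|\bar g|^{1/\tau}\big)^{\tau}.
\]
If $1/\tau\le2s$, the last factor is at most $\{\Lambda\Dir(g)\}^{1/2}$, because
$u\rho$ has mass at most one. If $1/\tau>2s$, it is at most
$(2\sup|g|)^{1-2s\tau}\{\Lambda\Dir(g)\}^{s\tau}$. With $\zeta=\min\{s\tau,1/2\}$,
we obtain in both cases
\begin{equation}
|\pz(\bar fg)|\le2\|1\vee w\|_p\|\bar f\|_{q,\pi}\,
\{\Lambda\Dir(g)\}^{\zeta}\,\|g\|_\infty^{1-2\zeta}.
\label{eq:nash}
\end{equation}

(i) In the logarithmic case choose $s=1/(2\tau)$. Then $\zeta=1/2$ in every case
covered by (i), and $q\ge2$ because $\tau\ge1/2$. So $\bar f\in L^2(\pz)$ satisfies
\eqref{eq:dual} with $B=C\|\bar f\|_{q,\pi}$. By Lemma~\ref{lem:cv}, we can apply
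Lemma~\ref{lem:chain}(c) to $U_t=S_t-\mu$, which gives both assertions.

(ii) Now $\zeta=s\tau<1/2$. Put $A=2\|1\vee w\|_p\|\bar f\|_{q,\pi}(\Lambda/n)^\zeta$.
From \eqref{eq:nash} and $x^{2\zeta}y^{1-2\zeta}\le x+y$,
\[
|\pz(\bar fg)|\le A\sqrt n\,\Dir(g)^{1/2}+A\|g\|_\infty,\qquad g\in L^\infty(\pz).
\]
The right side is the support function of the convex set
\[
\mathcal C=\big\{(I-P)^{1/2}h_1+h_2:\ \|h_1\|_{2,\pi}\le A\sqrt n,\
\|h_2\|_{1,\pi}\le A\big\}\subset L^1(\pz).
\]
By the Hahn--Banach theorem, $\bar f$ lies in the $L^1(\pz)$-closure of
$\mathcal C$. The seminorm $N(h)=\E|n^{-1}\sum_th(Z_t)|$ is at most $\|h\|_{1,\pi}$.
The function $(I-P)^{1/2}h_1$ satisfies \eqref{eq:dual} with $B=\|h_1\|_{2,\pi}$, so
Lemma~\ref{lem:chain}(b) gives $N\le(\sqrt2+1)A$ on $\mathcal C$. The same bound
holds at $\bar f$ by continuity. Adding the control variates,
\[
\E|\hat\mu_n-\mu|\le C\|\bar f\|_{q,\pi}(\Lambda/n)^{s\tau}+C\|\eta\|n^{-1/2}.
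\]
This is the claim outside the logarithmic case. In that case take
$s=1-1/\log n$, which is at least $1/2$ for $n\ge8$. Then $\Lambda=C\sqrt{\log n}$
and $(\Lambda/n)^{s\tau}\le e^\tau(\Lambda/n)^\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{pf:sharp}

For a set $A$ let $\flow(A)=\Prob(Z_0\notin A,\,Z_1\in A)$. By stationarity this
equals $\Prob(Z_0\in A,\,Z_1\notin A)$. The following uniform boundedness
argument turns a sequence of rarely visited sets into a single test function.

\begin{lemma}
\label{lem:baire}
Let $A_k$ be measurable sets, $y_k\ge0$ numbers and $n_k$ positive integers with
\[
\sup_ky_k\pz(A_k)<\infty,\qquad \pz(A_k)+n_k\flow(A_k)\to0,\qquad
b_{n_k}y_k\pz(A_k)\to\infty .
\]
Then there is $f=\sum_kc_ky_k\ind_{A_k}$ with $\sum_k|c_k|\le1$ such that
$b_nn^{-1}\sum_t\bar f(Z_t)$ is not tight.
\end{lemma}

\begin{proof}
For $c\in\ell^1$ let $L_n(c)=b_nn^{-1}\sum_t\bar f(Z_t)$. Each $L_n$ is linear and
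continuous from $\ell^1$ to $L^1(\Prob)$. If the claim fails, then by scaling
$\{L_n(c)\}_n$ is tight for every $c\in\ell^1$. The closed sets
$\{c:\sup_n\Prob(|L_n(c)|>N)\le1/8\}$, $N\in\mathbb N$, then cover $\ell^1$. By
Baire's theorem one of them contains a ball. Taking differences, we find $N'$
such that $\Prob(|L_n(c)|>N')\le1/4$ for all $n$ and all $c$ in the unit ball.
Let $c$ be the $k$th unit vector. With probability at least
$1-\pz(A_k)-n_k\flow(A_k)$ the chain avoids $A_k$ before time $n_k$, and then
$|L_{n_k}(c)|=b_{n_k}y_k\pz(A_k)$. For large $k$ this is a contradiction.
\end{proof}

It suffices to prove the theorem for small $\epsilon<1/2$, so we may assume
$b_n=O(\sqrt n)$. Under (M1) the control variates contribute $O_P(n^{-1/2})$ by
Lemma~\ref{lem:cv}, and the starting point is irrelevant by
Lemma~\ref{lem:chain}(a). We therefore only need to verify the conditions of
Lemma~\ref{lem:baire}. Failure of tightness with such $b_n$ also rules out the CLT.

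\paragraph{The target.}
Let $a_1=2$ and $a_{k+1}=\exp(a_k^3)$. Put $A_k=\{z:a_k<z_1<a_k+1\}$ and
$\rho_k=\rho(A_k)$, so that $\log(1/\rho_k)\sim a_k^2/2$. Let
\begin{equation}
w\ \propto\ v+\sum_{k\ge1}2^{-k}\rho_k^{-1/p}\ind_{A_k},\qquad
v(z)=\begin{cases}
1&\text{if }r=\infty,\\
e^{-z_1^2/(2r_1)}&\text{for TGI-RWM with }r<\infty,\\
e^{-|z_1|}&\text{for TESS with }r<\infty,
\end{cases}
\label{eq:example}
\end{equation}
where $r_1>r$ is chosen below. The weight is positive and lower semicontinuous.
It satisfies (M1) by Minkowski's inequality, and (M3) because $1/v$ does. Take
$y_k=\pz(A_k)^{-1/q}$. Then every $f$ in Lemma~\ref{lem:baire} satisfies (M2).
Also $\pz(A_k)\to0$, and since $2^k=a_k^{o(1)}$,
\begin{equation}
\rho_k^{\tau}a_k^{-o(1)}\le y_k\pz(A_k)\le1 .
\label{eq:mass}
\end{equation}

\paragraph{The flow out of a slab.}
Let $A_k^+=\bigcup_{j>k}A_j$. By H\"older's inequality,
$\pz(A_k^+)\le\|w\|_p\,\Phi(-a_{k+1})^{1/p'}$, which is eventually smaller than
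every power of $\rho_k$. Outside $A_k\cup A_k^+$ we have $w\le M_kv$, where
$\log M_k=O(a_{k-1}^2)$ and hence $M_k=a_k^{o(1)}$.

A step of either sampler from $x$ can be generated from a level uniform on
$(0,w(x))$ and an independent list of candidates $Z^{(i)}$. The chain moves only
to a candidate whose weight exceeds the level. The list has one element for
TGI-RWM. For TESS it is the infinite sequence obtained by shrinking the bracket
without stopping. A move to the complement of $A_k\cup A_k^+$ thus requires the
level to be below $M_k\sup_iv(Z^{(i)})$. The joint law of the state and the level
has density at most one with respect to the product of $\rho$ and Lebesgue
measure, so
\begin{equation}
\flow(A_k)\le\pz(A_k^+)
+M_k\int_{A_k}\E\Big[\sup_iv(Z^{(i)})\,\Big|\,Z_0=x\Big]\rho(dx).
\label{eq:flow}
\end{equation}

\paragraph{Outside the logarithmic case.}
If $r=\infty$, put $\kappa_1=1$. For TGI-RWM with $r<\infty$, put
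$\kappa_1=1-\beta^2/(1+r_1)$. A Gaussian integral then gives
\[
Q_\beta v(x)\le\exp\Big\{-\frac{\beta^2x_1^2}{2(1+r_1-\beta^2)}\Big\}
=\exp\Big\{-\Big(\frac1{\kappa_1}-1\Big)\frac{x_1^2}2\Big\}.
\]
In both cases \eqref{eq:flow} yields $\flow(A_k)\le\rho_k^{1/\kappa_1-o(1)}$. Choose
$r_1$ close to $r$ and $\kappa_2>\kappa_1$ so that $\tau\kappa_2<\tau\kappa+\epsilon$,
and let $n_k=\lceil\rho_k^{-1/\kappa_2}\rceil$. Then $n_k\flow(A_k)\to0$, and by
\eqref{eq:mass},
\[
b_{n_k}y_k\pz(A_k)\ge\rho_k^{\tau-(\tau\kappa+\epsilon)/\kappa_2+o(1)}\to\infty .
\]

\paragraph{The logarithmic case.}
Let $\Xi=\inf_{i\ge1}|\cos\vartheta_i|$ along the unstopped sequence of angles. We
claim that
\begin{equation}
\Prob(\Xi<t)\le9t,\qquad t>0.
\label{eq:angles}
\end{equation}
Let $I=[i_0,i_1]\subset(0,2\pi)$, and consider the first $i\ge2$, if any, with
$\vartheta_i\in(0,i_1]$. Given the earlier angles, this angle is uniform on an
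interval $(0,i_2)$ with $i_2\le i_1$. It therefore falls in $I$ with probability
at most $(i_1-i_0)/i_1$. If it does not, $I$ is cut off from the bracket for
good. The same argument applies to intervals of negative angles. For $t<1$, the
set $\{|\cos\vartheta|\le t\}$ meets $(-2\pi,2\pi)$ in four intervals. Each has
length at most $\pi t$, and its far endpoint is at distance at least $\pi/2$ from
zero. The angles with $i\ge2$ thus contribute at most $8t$, and $\vartheta_1$
contributes at most $t$. This proves \eqref{eq:angles}.

For $x\in A_k$, the first coordinate of every candidate has absolute value at
least $a_k\Xi-|\xi_1|$. As $\xi$ is independent of the angles,
\[
\E\Big[\sup_iv(Z^{(i)})\,\Big|\,Z_0=x\Big]
\le\E e^{|\xi_1|}\int_0^\infty a_ke^{-a_kt}\,\Prob(\Xi<t)\,dt
\le\frac{9\,\E e^{|\xi_1|}}{a_k}.
\]
By \eqref{eq:flow}, $\flow(A_k)\le\rho_ka_k^{-1+o(1)}$. Hence
\begin{equation}
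n_k=\lceil a_k^{1-\epsilon}/\rho_k\rceil\quad\text{satisfies}\quad n_k\flow(A_k)\to0 .
\label{eq:nk}
\end{equation}
Since $\log n_k\sim a_k^2/2$, the number $b_{n_k}$ is of order
$(a_k^\epsilon/\rho_k)^\tau$. By \eqref{eq:mass},
$b_{n_k}y_k\pz(A_k)\ge a_k^{\epsilon\tau-o(1)}\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:tess}}
\label{pf:tess}

\emph{Sufficiency.} Since $Y\in L^1(\rho)$, we have $f\in L^2(\pz)$. Let $g$ be
bounded, and let $\bar g$ and $\Omega_g$ be as in \eqref{eq:median}. As
$w^2\bar f^2/u\le Y$, the Cauchy--Schwarz inequality gives
\[
\pz(\bar fg)^2=\rho(w\bar f\bar g)^2\le2\,\Dir(g)\,\rho(Y\Omega_g).
\]
The bound \eqref{eq:subgauss} holds for every positive $w$. Expanding the
exponential, it provides $\lambda$, depending only on $w_*$, with
$\rho\{\exp(2\Omega_g^2/\lambda^2)\}\le2$. For $x,y\ge0$ we have
$xy\le x\log^{1/2}(e+x)+e^{2y^2}$, because $y>\log^{1/2}(e+x)$ implies $x<e^{y^2}$.
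Therefore
\[
\rho(Y\Omega_g)\le\lambda\big\{\rho\big(Y\log^{1/2}(e+Y)\big)+2\big\}
\]
uniformly in $g$. So $\bar f$ satisfies \eqref{eq:dual}, and
Lemmas~\ref{lem:chain} and~\ref{lem:cv} give the CLT.

\emph{Optimality.} Let $\epsilon\in(0,1/2)$. Take the weight \eqref{eq:example} with
$p=\infty$ and $v=e^{-|z_1|}$. It is bounded, and
$\rho_ka_k^{-o(1)}\le\pz(A_k)\le\|w\|_\infty\rho_k$. Take $n_k$ from \eqref{eq:nk}
and $y_k=\rho_k^{-1/2}a_k^{\epsilon-1/2}$. Then $y_k\pz(A_k)$ is bounded and
$\sqrt{n_k}\,y_k\pz(A_k)\ge a_k^{\epsilon/2-o(1)}\to\infty$. Lemma~\ref{lem:baire}
with $b_n=\sqrt n$ gives an $f$ for which the CLT fails. The numbers
$\rho_ky_k^2\log^{1/2-\epsilon}(e+y_k^2)$ are bounded, the $A_k$ are disjoint, and
$\sum_kc_k^2\le1$. So $f^2\log^{1/2-\epsilon}(e+f^2)$ is $\rho$-integrable. Since $Y$
is at most a multiple of $1+f^2$, so is $Y\log^{1/2-\epsilon}(e+Y)$. \qed

\subsection{Proofs of Propositions~\ref{prop:variance} and~\ref{prop:mixture}}
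\label{pf:practical}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Let $U_0=S_0-\mu$. Its conditional mean $h$ is centered and has
$\|h\|_{q,\pi}\le\|U_0\|_{L^q}$. Inequality \eqref{eq:nash} with $\zeta=1/2$ applies
to $h$ in place of $\bar f$. By Lemma~\ref{lem:chain}(c), the square roots of both
quantities in the statement are at most
$C\|U_0\|_{L^q}\le2C\|S_0-c\|_{L^q}$, for any $c\in\reals$. It remains to show that
$\|S_0-R(Z_0)\|_{L^q}\le C\|\eta\|\Delta$.

For TGI-RWM, $S_0-R(Z_0)=-(1-\alpha_0)\{G(Z_0')-G(Z_0)\}$. From
$1-\alpha\le q(1-\alpha^{1/q})$ we get
\[
w(x)^{1/q}\{1-\alpha(x,y)\}\le q\,|w(x)^{1/q}-w(y)^{1/q}|.
\]
The law of $(Z_0,Z_0')$ is $w(x)\,dJ$. The Cauchy--Schwarz inequality under $J$
therefore gives
$\|S_0-R(Z_0)\|_{L^q}\le4q\,\|w^{1/q}-1\|_{2q}\|G\|_{2q}\le C\|\eta\|\Delta$.

For TESS, $S_0-R(Z_0)=G(Z_1)-G(Z_0')$. This vanishes unless the first candidate is
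rejected, which has probability $\int\{w(x)-w(y)\}_+\,dJ\le\|w-1\|_1$. The
Cauchy--Schwarz inequality and \eqref{eq:Gmoments} with $a=2q$ give the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixture}]
(i) The kernel is $P=(1-\delta)P_0+\delta P_\nu$, where $P_0$ is the original
sampler and $P_\nu$ the independence kernel. It is reversible, and its Dirichlet
form is $\Dir=(1-\delta)\Dir_0+\delta\Dir_\nu$. Put $\tilde u=\min\{1,\tilde w\}$. The
argument for \eqref{eq:median}, with $t_\nu$ as both reference and proposal,
gives $t_\nu(\tilde u\bar g^2)\le4\Dir_\nu(g)/t_\nu(\tilde u)$. By the
Cauchy--Schwarz inequality,
\[
\pz(\bar fg)^2\le\frac{4\,\pz\{(1+\tilde w)\bar f^2\}}{\delta\,t_\nu(\tilde u)}\,\Dir(g).
\]
Let $I_t$ indicate a step of $P_0$, and let $U_t=I_t(S_t-\mu)$. As in
Lemma~\ref{lem:cv}, $U_0$ is square-integrable. Its conditional mean is
$(1-\delta)\{\bar f+\theta_1(P_0-I)G\}$, and $(P_0-I)G$ satisfies \eqref{eq:dual}
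because $\Dir_0\le\Dir/(1-\delta)$. Lemma~\ref{lem:chain} thus applies to $U_t$. The
error of the estimator is $\sum_tU_t/\sum_tI_t$, and $n^{-1}\sum_tI_t\to1-\delta$
almost surely, so Slutsky's lemma completes the proof.

(ii) A move from $\|x\|\le a$ to $\|y\|>a$ requires $\|y-\beta x\|>(1-|\beta|)a$.
Hence $\flow(\{\|z\|>a\})\le e^{-ca^2}$ for some $c>0$ and all large $a$. By
assumption there are $a_k\to\infty$ with $\pz(\|z\|>a_k)\ge e^{-ca_k^2/8}$. Apply
Lemma~\ref{lem:baire} with $A_k=\{\|z\|>a_k\}$, $y_k=1$,
$n_k=\lceil e^{ca_k^2/2}\rceil$ and $b_n=\sqrt n$. The resulting $f$ is bounded by
one. By Lemmas~\ref{lem:chain}(a) and~\ref{lem:cv}, neither the starting point nor
the control variates affect the conclusion.
\end{proof}

\end{document}
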